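# Discrimination and Depth of the Neural Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-pooling layer records which features are present in a region and forgets where they are. We study what a hierarchy of such layers can still distinguish, and how many layers it needs, in the framework of the neural response and derived kernel. Our central result holds in every dimension. If the patch sizes grow by a small enough constant factor per layer, then every local change to an image is detected, at any depth. If a single layer more than doubles the patch size, then some exchange of two adjacent pixels goes undetected, whatever the templates. This determines the number of layers required for images of side $R$, starting from a first patch of fixed size: $\Theta(\log R)$ to detect every local change, $\Theta(\log\log R)$ to identify a random image, and $\log^* R+O(1)$ to retain most of its entropy. We also give two exact classifications. For strings, periodic shifts remain the only invariance up to a sharp growth ratio of $\sqrt2$. For two-dimensional images, with equal increments in the patch sizes and a large enough first patch, the only invariances are the sliding of horizontal or vertical gratings and the translation of doubly periodic patterns.

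## 1 Introduction

Hierarchical models of vision alternate template matching with local pooling. Each pooling step discards positions, so a deep model might confuse an image with a rearrangement of its parts. This concern is known as the binding problem. The usual answer is that overlapping features at many scales constrain one another enough to exclude such rearrangements. In this paper we prove a form of this answer and determine how many scales it takes.

### 1.1 Background and Motivation

Riesenhuber and Poggio [14] argued from simulations that max-pooling hierarchies can avoid the binding problem. Mel and Fiser [11] studied binding errors for conjunctions of letters, and Geman [8] described the conflict between invariance and selectivity as a basic difficulty for models of the ventral stream.

Smale et al. [15] gave the question a mathematical form by defining the neural response and derived kernel. For strings with patch sizes $1,2,\dots,n$, they showed that the kernel discriminates up to reversal and checkerboard patterns. Bouvrie, Poggio, Rosasco, Smale and Wibisono [3, Theorem 5.13] allowed consecutive patch sizes to differ by up to $\ell$. They proved that only shifts of periodic strings are confused, provided that the first patch has size at least $3\ell+2$. Wibisono [18] lowered this bound for $\ell=1,2$. The report [3] asks for an analysis of two-dimensional images, for the optimal patch sizes, and for the optimal number of layers. We address these three questions, with discrimination as the criterion.

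Several later results concern a single pooling step. Tan and Shallit [16] classified the strings of length less than $2k$ that have the same factors of length $k$. Mossel and Ross [13] and Ding and Liu [5] found the window size at which a random image is determined by the multiset of its windows. Selectivity is also known for pooling over a group [1, 4] and for multilayer kernels with linear pooling [2]. Depth separations such as [17] compare networks of limited size, whereas our lower bounds allow any number of templates.

Repeated max pooling presents a difficulty that these settings do not. Each layer sees the windows below it only up to the equivalences that earlier layers have created. In two or more dimensions those equivalences include independent motions of different parts of the image, and we must show that they do not accumulate.

### 1.2 Contributions and Organization of this Paper

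Results are stated in the main sections, and each section has an appendix containing its proofs.

**Section 2 – The framework.** We reduce discrimination to a combinatorial equivalence relation and show that a layer which more than doubles the patch size loses local information.

**Section 3 – One-dimensional strings.** We find the patch sizes for which the conclusion of [3, Theorem 5.13] holds at every layer.

**Section 4 – Two-dimensional images.** We classify the equivalence classes when the patch sizes increase in equal steps.

**Section 5 – Geometric growth.** We prove the central result, that slow geometric growth prevents local confusions in every dimension.

**Section 6 – The number of layers.** We determine the depth needed to meet three standards of discrimination.

## 2 A Framework for Discrimination

### 2.1 Neural Response and Derived Kernel

Write $[v]=\{0,\dots,v-1\}$. Fix a dimension $d$ and an alphabet $S$ of $q\ge2$ letters, including $0$ and $1$. Let $\mathrm{Im}(v)$ be the set of all *images* $f\colon[v]^d\to S$. The *$w$-window* of an array $f$ at position $a$ is the array $f_a(x)=f(a+x)$, $x\in[w]^d$. Distances are measured in the sup norm, and $\log$ has base 2.

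An *architecture* is a sequence of patch sizes $v_1<\dots<v_n=R$. Its *jumps* and their running maxima are

$$\ell_m=v_{m+1}-v_m,\qquad \lambda_m=\max_{j<m}\ell_j,\qquad\lambda_1=0 .$$

Let $\Phi$ be either the normalization $\Phi(x)=x/\|x\|$, in which case responses are assumed nonzero, or the feature map of a Gaussian kernel. Starting from a feature map $N_1$ on $\mathrm{Im}(v_1)$, the neural response and derived kernel [3, 15] are

$$N_{m+1}(f)(\tau)=\max_{a\in[\ell_m+1]^d}\big\langle\Phi(N_m(f_a)),\tau\big\rangle,\qquad K_m(f,g)=\big\langle\Phi(N_m(f)),\Phi(N_m(g))\big\rangle .$$

The *templates* $\tau$ form a finite subset of the span of the vectors $\Phi(N_m(t))$, $t\in\mathrm{Im}(v_m)$. They are *exhaustive* if they are exactly these vectors. As in [3, Section 5], pooling runs over all translations and there is no extension step.

### 2.2 Metamers

**Definition 2.1.** Write $f\sim_1g$ if $f=g$. For $f,g\in\mathrm{Im}(v_{m+1})$, write $f\sim_{m+1}g$ if the $v_m$-windows of $f$ and of $g$ represent the same set of $\sim_m$-classes. Distinct images with $f\sim_ng$ are *metamers*.

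The term comes from psychophysics; see [7]. An induction on the layers gives a fact that we use often:

$$\text{if the $v_m$-windows of $f$ and $g$ are $\sim_m$-equivalent at every position, then } f\sim_ng. \tag{1}$$

**Proposition 2.2.** *For any initial map and any templates, $f\sim_mg$ implies $N_m(f)=N_m(g)$. If $K_1(f,g)=1$ only for $f=g$, then*

$$K_m(f,g)=1\iff f\sim_mg\qquad(1\le m\le n)$$

*holds for exhaustive templates. With the Gaussian kernel, it also holds for some choice of at most $\lceil 8(\ell_m+1)^{2d}v_m^d\ln q\rceil$ templates at each layer $m$.*

Thus our negative results apply to all templates, and our positive results can be attained with polynomially many. We can now work with $\sim_m$ alone.

**Proposition 2.3.** *If $v_{m+1}>2v_m$ for some $m$, then there are metamers that differ in exactly two adjacent pixels. Moreover, there is a pattern of side $4v_m+2$ such that every image containing it has a metamer.*

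## 3 One-Dimensional Strings

Let $d=1$. Call layer $m$ *tame* if $f\sim_mg$ holds exactly when $f=g$ or both are factors of one bi-infinite string of period at most $\lambda_m+1$. This is the conclusion of [3, Theorem 5.13].

**Theorem 3.1.** *Consider the condition*

$$\ell_m+2\lambda_m\le v_m+1\qquad\text{for all }m<n. \tag{2}$$

*(a) If (2) holds and $\ell_m+\lambda_m<v_m$ for all $m<n$, then every layer is tame.*

*(b) If every layer is tame, then (2) holds and $\ell_m\le v_m$ for all $m<n$.*

The extra hypothesis in (a) follows from (2) whenever $\lambda_m\ge2$. Hence (2) is necessary and sufficient among architectures with $2\le\ell_1<v_1$.

For jumps bounded by $\ell$, the theorem replaces the hypothesis $v_1\ge3\ell+2$ of [3] by $v_1\ge\max(2,2\ell-1)$, which includes both cases in [18]. More importantly, it allows the jumps to grow with the patches.

**Corollary 3.2.** *Fix $v_1\ge2$. The least depth of an architecture with $v_n=R$ and all layers tame is $2\log R+O(1)$. It is attained, up to $O(1)$, using the patch sizes $2,3,4,5,7,9,13,17,\dots$, the numbers $2^j+1$ and $3\cdot2^j+1$.*

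The critical growth ratio is therefore $\sqrt2$. For a single pooling step it is $2$ [16]. The difference arises at a junction between two periodic strings. Once earlier layers have forgotten the phase on both sides, the junction can move without being noticed.

## 4 Two-Dimensional Images

### 4.1 Setting and Preliminaries

Let $d=2$, and fix integers $k$ and $s$. A pair of arrays *slides horizontally* on a rectangle if the two restrictions are equal, or if both are cut from one horizontally infinite strip of the same height with horizontal period at most $s$. Vertical sliding is defined in the same way.

**Definition 4.1.** A pair $(f,g)$ of arrays on a rectangle has

- *type H* if it slides horizontally on every strip of $k$ consecutive rows;
- *type V* if it slides vertically on every strip of $k$ consecutive columns;
- *type P* if both are cut from one array on $\mathbb Z^2$ whose group of periods $L$ satisfies $[s]^2+L=\mathbb Z^2$.

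### 4.2 Equivalence Classes of the Derived Kernel

**Theorem 4.2.** *Suppose that $n\ge2$, all jumps equal $\ell$, and $v_1\ge60\ell$. Then $f\sim_ng$ if and only if $(f,g)$ has type H, V or P, with $k=v_1$ and $s=\ell+1$.*

Bouvrie et al. [3, Section 5.5] suggested that gratings would play the role of periodic strings, and the theorem makes this precise. It also shows an effect with no counterpart for strings. A row $0101\dots$ with $k-1$ blank rows on each side can be shifted while the rest of the image, which is arbitrary, stays fixed.

For each of the three types, corresponding $v_2$-windows of $f$ and $g$ are already equivalent. In these architectures, therefore, the first pooling step creates all of the exact invariance, and later layers lose nothing more.

## 5 Geometric Growth in Any Dimension

Equal jumps require a depth proportional to $R$. When the jumps grow, later layers do create new equivalences, and these act on features whose phases have already been lost. We show that they nevertheless cannot produce a local confusion. Put $\kappa=4d+44$.

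**Theorem 5.1.** *Suppose that $n\ge2$ and $v_{m+1}\le(1+1/\kappa)\,v_m$ for all $m<n$.*

*(a) If $f\sim_ng$ and $f(x)\ne g(x)$, then every cube of side $12\lambda_n$ in the image that has $x$ as a corner contains another pixel at which $f$ and $g$ differ. Consequently, any two metamers differ on a set of diameter greater than $R/4$.*

*(b) If $v_1\ge16\kappa$, then the fraction of images that have a metamer is at most $(2R)^{d+1}2^{-R/32}$.*

The key step is a rigidity lemma. The set where a pooled feature is present is a union of cubes, and we show that such a set is determined by its unordered windows. The map of a pooled feature therefore survives any number of later layers whose pooling ranges are no larger. We need to pass to new features only when the pooling range doubles, so their total width is bounded by a geometric series.

## 6 The Number of Layers

Let $\log^*R$ be the number of times that $\log$ must be applied to $R$ to reach a value at most 1. The use of entropy to measure discrimination follows [15].

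**Theorem 6.1.** *Fix $d$, $q$, $\varepsilon\in(0,1)$ and $v_1\ge16\kappa$. As $R\to\infty$, the least depth of an architecture with $v_n=R$ that meets each requirement below is as follows.*

| | Requirement | Least depth |
|---|---|---|
| (i) | Any two metamers differ on a set of diameter greater than $R/4$ | $\Theta(\log R)$ |
| (ii) | A uniformly random image has no metamer, with probability at least $1-\varepsilon$ | $\Theta(\log\log R)$ |
| (iii) | The class of a uniformly random image has entropy at least $(1-\varepsilon)R^d\log q$ | $\log^*R+O(1)$ |

*The order in (i) is unchanged if we exclude only the metamers that differ in two adjacent pixels.*

By Proposition 2.2, no increase in the number of templates can replace these layers. In this model, a system with small first-layer filters must be deep if it is to detect every local change. On the other hand, very few layers suffice to retain most of the information in a random image.

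## 7 Conclusions and Open Questions

**Conclusions.** The growth of the patch sizes governs what a max-pooling hierarchy can distinguish. Slow geometric growth excludes local metamers in every dimension, and one step of ratio greater than 2 creates them. These two facts lead to the depth bounds of Theorem 6.1.

**Open questions.**

- *The critical ratio.* We have not optimized $\kappa$. The supremum of the growth ratios that exclude local metamers lies between $1+1/\kappa$ and $2$, and we do not know whether it depends on $d$.
- *Robustness.* Our results concern exact equality of responses. A quantitative version would have to account for the range compression established in [3].
- *Small first patches.* Theorem 4.2 does not cover $v_1=1$, where the symmetries of the square also preserve the response.

## A Appendix: A Framework for Discrimination

*Proof of Proposition 2.2.* The first assertion follows by induction, since a maximum depends only on the set of its arguments.

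For exhaustive templates we argue by induction, as in [3, Proposition 5.4]. The response of $f$ to $\Phi(N_m(t))$ is at most 1, with equality exactly when some window of $f$ is equivalent to $t$. Every response vector thus has largest entry 1. So $K_{m+1}(f,g)=1$ forces equal responses, and hence $f\sim_{m+1}g$.

For the last assertion we use the standard random construction of superimposed codes (see [10] for these codes). By induction, distinct $\sim_m$-classes have distinct responses, so their Gaussian feature vectors are linearly independent. Every function on the classes is therefore the inner product with some template.

Let $p=(\ell_m+1)^d$. Choose the stated number of random functions with independent values in $\{0,1\}$, each value being 1 with probability $1/p$. Given a class and a list of $p$ other classes, one such function is 1 on the class and 0 on the list with probability at least $p^{-1}(1-1/p)^p\ge1/(4p)$. All the functions fail with probability at most $q^{-2pv_m^d}$, and there are at most $q^{(p+1)v_m^d}$ choices of class and list. Some family therefore succeeds for every choice. Its maxima separate any two distinct nonempty sets of at most $p$ classes. □

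*Proof of Proposition 2.3.* Put $v=v_m$. Let $z$ be the binary string on $\mathbb Z$ with ones at $j(v+1)$ for $j\le0$ and at $1+j(v+1)$ for $j\ge1$. Obtain $z'$ by exchanging positions 0 and 1. In both strings, consecutive ones are $v+1$ or $v+2$ apart. Hence any $v+2$ consecutive $v$-windows of either string form the same set: the zero word and all words with a single one.

Place $z$ on the first axis of $\mathbb Z^d$, with zeros elsewhere. Let $f$ be an image, positioned so that it contains the two exchanged pixels, that agrees with this array wherever it meets $\{-2v,\dots,2v+1\}^d$. Let $g$ be the result of the exchange.

Consider corresponding $v_{m+1}$-windows of $f$ and $g$, and a position inside them where the $v$-windows differ. Since $\ell_m+1\ge v+2$, this position belongs to a run of $v+2$ positions along the first axis within the pooling range. All windows of the run lie in the prescribed cube, so $f$ and $g$ show the same set of windows on it. The two $v_{m+1}$-windows therefore have the same set of $v$-windows, and $f\sim_ng$ by (1). □

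The following lemma is used in Appendices C and D.

**Lemma A.1 (Exchange).** *Let $Q=\prod_i[p_i+1]$, and let $A,B$ be arrays on $Q+[w]^d$ with the same set of $w$-windows. Given $a\in Q$, choose $b,c\in Q$ with $A_a=B_b$ and $B_a=A_c$, and put $t=b+c-2a$. Then*

$$A(x+t)=A(x)\quad\text{and}\quad B(x+t)=B(x)\qquad\text{whenever }x-2a+Q\subseteq[w]^d .$$

*Proof.* The points $x-a$, $x+b-2a$ and $x+c-2a$ lie in $[w]^d$. Hence $A(x)=B(x+b-a)=A(x+t)$ and $B(x)=A(x+c-a)=B(x+t)$. □

Note that $|t_i|\le2p_i$, and that $t_i=b_i+c_i\ge0$ when $a_i=0$. In particular, if $a=0$ and $A_0\ne B_0$, then $t$ is nonzero and has nonnegative entries.

## B Appendix: One-Dimensional Strings

We use two classical theorems.

- **Fine–Wilf [6].** Bi-infinite strings of periods $\pi,\pi'$ that agree on $\pi+\pi'-\gcd(\pi,\pi')$ consecutive positions are equal.
- **Morse–Hedlund [12].** A one-sided infinite string with at most $v$ factors of length $v$ is eventually periodic.

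*Proof of Theorem 3.1(a).* Layer 1 is tame. Suppose that layer $m$ is tame, and drop the index $m$ from $v,\ell,\lambda$. Since $\ell_j<v_j$ for $j<m$, we have $v\ge2\lambda+1$.

Call a $v$-window *periodic* if it has a period at most $\lambda+1$. By Fine–Wilf it then has a unique bi-infinite extension with such a period, and its class consists of the $v$-factors of that extension. Every other window is alone in its class.

Take two factors of length $v+\ell$ of a string with period $\pi$. If $\pi\le\lambda+1$, all their windows are equivalent. If $\pi\le\ell+1$, they have the same windows. In both cases they are $\sim_{m+1}$-equivalent. For the converse, let $f\sim_{m+1}g$.

**Case 1: $f$ has two inequivalent periodic windows.** Any two windows overlap, so $\lambda\ge1$. By Fine–Wilf, distinct strings of periods at most $\lambda+1$ agree on at most $2\lambda-1$ consecutive positions. By (2), any two windows overlap in at least $v-\ell\ge2\lambda-1$ positions. The only periodic windows of $f$ are therefore $f_0$ and $f_\ell$, and $v-\ell=2\lambda-1$, which gives $\ell\ge2$. The same holds for $g$.

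It follows that $f_1=g_c$ for some $0<c<\ell$. The first $v-1$ letters of $g_c$ follow the extension of $f_0$. The window $g_0$ overlaps them in $v-c\ge2\lambda$ positions, so it follows the same extension in the same phase. The window $g_\ell$ is not equivalent to $g_0$, so its overlap $v-1-\ell+c$ with those letters is at most $2\lambda-1$. Hence $c=1$ and $g_0=f_0$. By symmetry $g_\ell=f_\ell$, and so $f=g$.

**Case 2: the periodic windows of $f$, if any, are all equivalent.** Form a directed graph $\Gamma$ whose edges are words of length $v$, each running from its prefix to its suffix of length $v-1$. Take as edges the windows of $f$, together with the whole periodic class if there is one. That class forms a cycle $Z$. Then $\Gamma$ has at most $\ell+\lambda+1\le v$ edges. Both $f$ and $g$ are walks of $\ell+1$ steps in $\Gamma$, and each uses every edge outside $Z$.

A strongly connected component containing an edge must be a simple cycle. Otherwise its infinite walks would spell uncountably many strings with at most $v$ factors of length $v$, contrary to Morse–Hedlund. Thus $f$ visits each cycle in a single stretch, which goes all the way round unless the cycle is $Z$.

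Suppose that there are two cycles, of lengths $\pi,\pi'$, visited for $e,e'$ steps. The corresponding substrings of $f$ overlap in at least

$$(v-1+e)+(v-1+e')-(v+\ell)\ge\lambda-1+e+e'$$

positions. This is at least $\pi+\pi'-1$, because a cycle other than $Z$ has $e\ge\pi$, while $Z$ has $e+\lambda\ge\pi$. Fine–Wilf then makes the two cycles equal. So there is at most one cycle.

The edges outside the cycle join different components. Each walk uses them exactly once, in the order imposed by reachability, and so both walks spend the same number of steps on the cycle. If there is such an edge, the walks enter or leave the cycle (if any) at the same vertex, and $f=g$. Otherwise $\Gamma$ is a cycle of length at most $\max(\lambda,\ell)+1$, and both strings are factors of the periodic string that it spells. □

For $m=1$ this argument gives the theorem of Tan and Shallit [16, Theorem 15].

*Proof of Theorem 3.1(b).* Suppose that $\ell_m>v_m$. Take the factors of length $v_{m+1}$ ending at position 0 in the strings $z,z'$ of Proposition 2.3. They are equivalent and differ only in their last letter. But two factors of a string of period $\pi\le v_{m+1}$ have the same letter counts in their last $\pi$ positions. So layer $m+1$ is not tame. This proves $\ell_m\le v_m$ for all $m$, and hence $v_m\ge2\lambda_m$.

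Now drop the index and suppose that $\ell+2\lambda\ge v+2$, so that $\lambda\ge1$. Let $y$ be the binary string with ones at $-j(\lambda+1)$ and $j\lambda$, for $j\ge0$. Its windows starting at or before $\lambda-v$ are factors of $(0^\lambda1)^\infty$, and so are equivalent to each other. Those starting at or after $1-\lambda$ are factors of $(0^{\lambda-1}1)^\infty$, and are also equivalent to each other.

Let $f,g$ be the factors of length $v+\ell$ starting at $\lambda-v-1$ and $\lambda-v$. The first two windows of $f$ are of the first kind. The last two windows of $g$ are of the second kind, since $\lambda-v-1+\ell\ge1-\lambda$. Hence $f\sim_{m+1}g$.

The string $g$ contains the block of zeros at positions $-\lambda,\dots,-1$. For $1\le\pi\le\lambda+\ell$, the translate of this block by $\pi$ lies in $g$ and contains a one. So $g$ has no period at most $\max(\lambda,\ell)+1$. In particular it is not constant, so $f\ne g$. This contradicts tameness. □

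*Proof of Corollary 3.2.* Since $\lambda_m\ge\ell_{m-1}$, condition (2) gives $v_{m+1}\le2v_{m-1}+1$, which proves the lower bound.

In the listed sequence, $(\ell,\lambda)=(2^{j-1},2^{j-2})$ at $v=2^j+1$ for $j\ge2$, and $(\ell,\lambda)=(2^j,2^j)$ at $v=3\cdot2^j+1$. The hypotheses of Theorem 3.1(a) hold at these sizes and at $v=2,3$. Use $v_1$, the listed sizes strictly between $v_1$ and $R$, and $R$. This only shortens the first and last jumps. □

## C Appendix: Two-Dimensional Images

All rectangles on which a type is asserted have sides at least $k$, and $k>3s$. A pixel is *differing* if $f$ and $g$ disagree there.

### C.1 Preliminaries

**Lemma C.1.** *The following statements and their transposes hold.*

*(a) Suppose that a pair has type V and slides horizontally on a strip of $s$ rows, or has type P and slides horizontally on a square of side $2s$. Then it has type H.*

*(b) Suppose that a rectangle has more than $k$ rows. If a pair has one of the three types on each of the two parts obtained by deleting the top or the bottom row, then it has one of the types on the whole rectangle.*

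*Proof.* (a) Assume $f\ne g$. In type V, a differing pixel recurs in its column with period at most $s$, so the given strip contains one. There are therefore $\pi\le s$ and $\tau$ such that, within this strip and for $|u|\le\pi$,

$$f(x)=f(x+(u,0))\ \text{ if }u\equiv0,\qquad g(x)=f(x+(u,0))\ \text{ if }u\equiv\tau\pmod\pi. \tag{3}$$

The differing pixel recurs along its row, so every strip of $k$ columns contains one. On each such strip, $f$ and $g$ thus have a common vertical period at most $s$. The two pixels in any relation (3) lie in one such strip. Hence (3) extends to all rows, which gives type H.

In type P, every square of side $s$ meets all cosets of $L$. So the given square contains a differing pixel, and (3) holds on it. For $0\le u\le\pi$, these relations hold at a representative of every coset, and hence everywhere for the periodic extensions.

(b) If one part has type H, then by (a) both do, and so does the whole. Otherwise, if one part has type V, then both do, by the transpose of (a). Consider a strip of $k$ columns. If $f=g$ on the overlap of its two parts, then $f=g$ on the strip. If not, both parts are periodic, and their extensions coincide by Fine–Wilf. So the whole has type V.

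Finally, let both parts have type P. Let $F,F'$ be the two extensions of $f$, with period groups $L,L'$. The translates of $[s]^2$ by $L$ cover $\mathbb Z^2$, so $L$ is generated by vectors $t$ of norm at most $s$. For such $t$, the identity $F'(x+t)=F'(x)$ holds on a square of side $s$ in the middle of the overlap, and hence everywhere. So $F'$ is $L$-periodic and equals $F$. The same argument applies to $g$. □

**Lemma C.2.** *Let $F$ be an array on $\mathbb Z^2$ with period group $L$, and let $Q$ be a rectangle with sides at most $s$. If $Q+L=\tau+Q+L$, then $F$ and $F(\cdot+\tau)$ have one of the three types on every rectangle.*

*Proof.* We may assume that $\tau\notin L$ and $Q+L\ne\mathbb Z^2$. After a symmetry of the square, there is a point $z\in Q+L$ with $z-(0,1)\notin Q+L$. Every such point lies in $E+L$, where $E$ is the bottom row of $Q$. The point $z+\tau$ is another, so $\tau\equiv(u,0)\pmod L$ with $0<|u|<|E|$.

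The set $Q+L$ is invariant under $(u,0)$, and so is a union of full rows. The whole row of $z$ therefore lies in $E+L$. Among $s+1$ consecutive points of this row, two are congruent modulo $L$. Thus $F$ has a horizontal period at most $s$, and the pair has type H. □

### C.2 One Pooling Step

**Lemma C.3.** *Let $Q=[p_1+1]\times[p_2+1]$ with $p_1,p_2\le\ell$, and let $k\ge30\ell$. If arrays $f,g$ on $Q+[k]^2$ have the same set of $k$-windows, then they have one of the three types with $s=\ell+1$.*

*Proof.* We use induction on $p_1+p_2$. If $p_2=0$, apply Theorem 3.1(a) with two layers, treating columns as letters; if also $p_1=0$, then $f=g$. The case $p_1=0$ is symmetric.

Call a side of $Q$ *open* if some window of one array positioned on that side equals a window of the other array positioned off it. Suppose that a side, say the bottom, is not open. Then the bottom strips of height $k$ have the same windows, so the pair slides horizontally there. The arrays with their bottom rows deleted also have the same windows, and so have a type by induction. By Lemma C.1(a) they have type H, and hence so does $(f,g)$.

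Now suppose that all sides are open and $f\ne g$. Let $C=(f,g)$ be the array of pairs.

**Step 1: every square block of $C$ of side at most $4\ell+2$ also occurs at distance at least $6\ell$ from the border.** For an occurrence of the block, let $\delta_i$ be its distance to the nearer border in direction $i$. Choose an occurrence that maximizes $(\min_i\delta_i,\max_i\delta_i)$ lexicographically. By symmetry, assume that its lower left corner is $(\delta_1,\delta_2)$ with $\delta_2\le\delta_1$, and suppose that $\delta_2<6\ell$.

If $\delta_1>\delta_2+2\ell$, use the open bottom side to choose $a,b,c$ in Lemma A.1 with $a_2=0$ and $t_2>0$. The lemma applies to every pixel of the block. Translation by $t$ makes both distances larger than $\delta_2$, a contradiction.

Otherwise $\delta_1<8\ell$, and we apply the lemma with $a=0$. Provided that $f_0\ne g_0$, translation by $t$ increases one distance and decreases neither, again a contradiction. In both cases, $k\ge30\ell$ ensures that the opposite borders do not interfere.

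The proviso holds if the block is a single differing pixel, since that pixel lies in the window at 0. So some differing pixel is at distance at least $6\ell$ from the border. This pixel lies in every window. Thus $f_a\ne g_a$ for all $a$, and the proviso holds for every block.

**Step 2: $C$ is doubly periodic.** Lemma A.1 at the corners $(0,0)$ and $(p_1,0)$ gives nonzero vectors $t,t'$ in the closed first and second quadrants. If they are parallel, they lie on a coordinate axis, and an open side supplies a replacement for $t'$ off that axis. So we have independent vectors $t,t'$ of norm at most $2\ell$ such that $C(x+t)=C(x+t')=C(x)$ whenever $x$ is at distance at least $2\ell$ from the border.

Let $\Lambda=\mathbb Zt+\mathbb Zt'$. Rounding coefficients in this basis shows two things. Every square of side $4\ell+1$ meets all cosets of $\Lambda$. Also, any two congruent points are joined by steps $\pm t,\pm t'$ that stay within $4\ell$ of the segment between them.

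Hence $C$ is constant on cosets within the region at distance at least $6\ell$ from the border. By Step 1, the same is true within every block of side $4\ell+2$. The overlap of adjacent blocks meets every coset, so $C$ is constant on cosets throughout.

**Step 3.** Extend $f,g$ to $\Lambda$-periodic arrays $F,G$. They have a window in common, so $G=F(\cdot+\tau)$ for some $\tau$. Two $k$-windows of $F$ are equal exactly when their positions are congruent modulo its period group $L$. Thus $Q+L=\tau+Q+L$, and Lemma C.2 applies. □

### C.3 Equivalence Classes of the Derived Kernel

**Lemma C.4.** *In the setting of Theorem 4.2, if $f\sim_3g$, then the pair has one of the three types with $s=\ell+1$.*

*Proof.* The arrays have the same $k$-windows. Lemma C.3, applied with $2\ell$, gives a type with $2\ell+1$ in place of $s$.

**Case 1.** Suppose that $f,g$ are restrictions of $F$ and $F(\cdot+\tau)$, where every square of side $k$ meets all cosets of the period group $L$ of $F$. This includes type P. Put $Q=[s]^2$. For every $a\in Q$ there is $b\in Q$ with $a+Q+L=b+\tau+Q+L$. Then $a\in a-b+Q\subseteq\tau+Q+L$. By symmetry $Q+L=\tau+Q+L$, and Lemma C.2 applies.

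**Case 2.** Otherwise, after transposing, the pair has type H with parameter $2\ell+1$. In what follows, strips have $k$ rows. On a strip that contains a differing pixel, let $z$ be the periodic extension of $f$. There $g=z(\cdot+(\tau,0))$ for some $\tau$. Call the strip *bad* if the least horizontal period $\pi$ of $z$ exceeds $s$. We must show that no strip is bad.

A *transverse period* of $z$ is a vector $t=(u,e)$, with $0<e\le2\ell$, such that $z(x+t)=z(x)$ wherever both sides are defined. We claim that if some strip is bad, then some bad strip has no transverse period.

Suppose that a bad strip has a transverse period $t=(u,e)$. Then $z$ extends to an array $F$ on $\mathbb Z^2$ with periods $(\pi,0)$ and $t$. Within this strip, rows with a differing pixel recur every $e$ rows. Any two strips share at least $k-2\ell$ rows, so every strip contains a differing pixel and is periodic. By Fine–Wilf, the extensions agree on shared rows.

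If $f$ agreed with $F$ on all rows, the shifts on different strips would agree modulo $\pi$, and we would be in Case 1. So take a row where $f$ and $F$ disagree, nearest to the original strip and, say, above it. Let $z'$ be the extension of the strip that has this row on top. Its other rows agree with $F$, so its least period is a multiple of $\pi$, and it is bad. If it had a transverse period $t'$, then for $x$ in its top row we would have

$$z'(x)=z'(x-t')=z'(x-t'-t)=z'(x-t)=F(x).$$

This contradiction proves the claim.

Now take a bad strip with no transverse period, and identify the set of its $\pi$ windows with $\mathbb Z/\pi\mathbb Z$. None of them occurs in $f$ or $g$ at another height, since the shared rows would give a transverse period. From this set, the $v_2$-windows of $f$ therefore contain either nothing or one of the arcs $i+[s]$, $i\in[s]$, and each of these arcs occurs. For $g$ the arcs are $\tau+i+[s]$.

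Since $s<\pi$, an arc determines its first point. So $f\sim_3g$ gives $[s]=\tau+[s]$ in $\mathbb Z/\pi\mathbb Z$, and hence $\tau\equiv0$. This is impossible on a strip with a differing pixel. □

*Proof of Theorem 4.2.* In each of the three types, corresponding $v_2$-windows have the same set of $k$-windows. So $f\sim_ng$ by (1).

Conversely, we show by induction on $m\ge2$ that $f\sim_mg$ makes all corresponding $v_2$-windows equivalent. This is trivial for $m=2$. If $f\sim_{m+1}g$, each $v_m$-window $f_a$ is equivalent to some $g_b$, and conversely. By induction, for every $c\in[v_m-v_2+1]^2$, the $v_2$-window of $f$ at $a+c$ is equivalent to that of $g$ at $b+c$. Hence the $v_3$-windows of $f$ and $g$ at $c$ are equivalent. By Lemma C.4 they have a type, so their corresponding $v_2$-windows are equivalent. This completes the induction.

Lemma C.3 now gives a type on every square of side $v_2$. Repeated use of Lemma C.1(b) gives a type on the whole image. □

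## D Appendix: Geometric Growth in Any Dimension

### D.1 Rigidity of Pooled Features

**Lemma D.1 (Rigidity).** *Let $Q=[\ell+1]^d$ and $w\ge(4d+3)\ell$. Let $A,B\colon[w+\ell]^d\to\{0,1\}$ each be the restriction of the indicator of a union of translates of $Q$ in $\mathbb Z^d$. If they have the same set of $w$-windows, then $A=B$.*

*Proof.* By symmetry, it suffices to show that $D=\{x:A(x)=1,\ B(x)=0\}$ is empty. Suppose not. Put $\delta_i(x)=\min(x_i,\,w+\ell-1-x_i)$, and choose $x\in D$ to minimize

$$E(x)=\sum_{i=1}^d(d+1)^{-\delta_i(x)} .$$

After reflections, assume that $x_i=\delta_i(x)$ for all $i$. One of the $d+1$ intervals $[\theta,\theta+2\ell)$, with $\theta=0,2\ell,\dots,2d\ell$, contains no coordinate of $x$. Fix this $\theta$, and let $J=\{i:x_i<\theta\}$.

Let $y+Q$ be a cube that contains $x$ in the union defining $A$. Set $a_i=0$ for $i\in J$ and $a_i=x_i-y_i$ for $i\notin J$. Then $x-2a+Q\subseteq[w]^d$. Take $b,c,t$ from Lemma A.1, so that $x+t\in D$.

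We have $A(x+c-a)=B(x)=0$, so $x+c-a\notin y+Q$. For $i\notin J$, the $i$th coordinate of this point is $y_i+c_i$, which is within the range of the cube. Hence $c_j>0$ for some $j\in J$, and so $t_j>0$.

For $i\in J$ we have $0\le t_i\le2\ell$ and $x_i+t_i<(2d+2)\ell$. By the bound on $w$, this gives $\delta_i(x+t)=x_i+t_i$. So no term of $E$ indexed by $J$ increases, and the $j$th term decreases by at least $d(d+1)^{-\theta}$. For each of the at most $d-1$ other indices we have $\delta_i(x+t)\ge\theta$, so its term increases by at most $(d+1)^{-\theta}$. Thus $E(x+t)<E(x)$, a contradiction. □

A *feature* of width $r$ is a function $\phi$ on $\mathrm{Im}(r)$. Its *map* on an image $f$ is the array $\phi[f](x)=\phi(f_x)$. Call $\phi$ *stable at layer $m$* if $r\le v_m$ and $f\sim_mg$ implies $\phi[f]=\phi[g]$. Define new features by

$$(W_h\phi)[f](x)=\big(\phi[f](x+b)\big)_{b\in[h]^d},\qquad(\Pi_s\phi)[f](x)=\big\{\phi[f](x+b):b\in[s]^d\big\}.$$

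The first is an ordered window and the second is a set. Their widths are $r+h-1$ and $r+s-1$. If $\phi$ is stable at layer $m$, so are these features, provided that their widths are at most $v_m$.

**Lemma D.2.** *Let $\psi=\Pi_s\phi$ have width $r$ and be stable at layer $m$. If $s>\ell_m$ and $v_m-r+1\ge(4d+3)\ell_m$, then $\psi$ is stable at layer $m+1$.*

*Proof.* Let $f\sim_{m+1}g$ and $w=v_m-r+1$. By stability, $\psi[f]$ and $\psi[g]$ have the same set of $w$-windows. For a value $\omega$ of $\phi$, let $A(x)$ and $B(x)$ indicate whether $\omega$ belongs to $\psi[f](x)$ and $\psi[g](x)$. These arrays also have the same windows. Each is the restriction of the indicator of a union of cubes of side $s$, and hence of cubes of side $\ell_m+1$. Lemma D.1 gives $A=B$ for every $\omega$. □

### D.2 Features at Doubling Scales

Assume the hypothesis of Theorem 5.1, and fix an integer $\sigma$ with $1\le\sigma\le v_1/\kappa$. The choice $\sigma=1$ is always available. Let $\psi_0$ be the pixel value, and for $j\ge1$ put

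$$s_j=2^j\sigma,\qquad\psi_j=\Pi_{s_j}W_{2s_j}\psi_{j-1}.$$

The width of $\psi_j$ is $r_j=r_{j-1}+3s_j-2\le6s_j$. Equality of $\psi_j$ on two patches is preserved when both are reflected in a coordinate direction.

**Lemma D.3.** *There is $J\ge1$ such that $\psi_J$ is stable at layer $n$ and $6s_J\le12\max(\lambda_n,\sigma)\le R/4$.*

*Proof.* Let $j(1)=0$. For $m\ge2$, let $j(m)$ be the least $j\ge1$ with $s_j>\lambda_m$. We show by induction that $\psi_{j(m)}$ is stable at layer $m$. This is clear for $m=1$.

Put $j=j(m+1)$ and $\mu=\max(\lambda_{m+1},\sigma)$. Then $s_j\le2\mu$ and $\mu\le v_m/\kappa$. Hence $r_j\le12\mu$ and $v_m-r_j\ge(4d+3)\ell_m$. Since $\psi_j$ is built from $\psi_{j(m)}$, it is stable at layer $m$. By Lemma D.2 it is stable at layer $m+1$. Finally, take $J=j(n)$ and use $\kappa\ge48$. □

The next property is a form of permutivity in the sense of Hedlund [9].

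**Lemma D.4.** *If two patches of side $r_j$ differ only at the pixel 0, then $\psi_j$ distinguishes them.*

*Proof.* This is clear for $j=0$. By induction, the $\psi_{j-1}$-maps $A,B$ of the two patches differ exactly at position 0. If the values of $\psi_j$ were equal, then $A$ and $B$ would have the same set of $2s_j$-windows. Lemma A.1 with $a=x=0$ would give $t\ne0$ with $A(t)=A(0)\ne B(0)=B(t)$, a contradiction. □

### D.3 Proof of the Theorem

*Proof of Theorem 5.1(a).* Take $\sigma=1$. By Lemma D.3, $\psi_J[f]=\psi_J[g]$ and $r_J\le12\lambda_n$. The first assertion follows from Lemma D.4 and its reflections.

For the second, reflect the images so that a differing pixel $x$ has all $x_i\le(R-1)/2$. Among the differing pixels $y$ with $y_i\ge x_i$ for all $i$, take one with the largest coordinate sum. By the first assertion, the cube $y+[12\lambda_n]^d$ cannot fit in the image. So some $y_i>R-12\lambda_n\ge3R/4$, and $y_i-x_i>R/4$. □

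*Proof of Theorem 5.1(b).* Take $\sigma=16$, and suppose that $f$ has a metamer $g$. Let $j\le J$ be least with $\psi_j[f]=\psi_j[g]$. Put $s=s_j\ge32$, $A=\psi_{j-1}[f]$ and $B=\psi_{j-1}[g]$. These are distinct arrays of some side $M\ge3R/4$. After one of $2^d$ reflections, they differ at a position whose coordinates are all at most $(M-1)/2$.

**A chain of repeats.** Suppose that $A(x)\ne B(x)$ and the cube $x+[3s-1]^d$ fits in $[M]^d$. On this cube, $A$ and $B$ have the same set of $2s$-windows. Lemma A.1 with $a=0$ gives a nonzero $t\in[2s]^d$ such that

$$A(y+t)=A(y)\qquad\text{for all }y\in x+[s]^d, \tag{4}$$

and likewise for $B$. In particular $A(x+t)\ne B(x+t)$, so we can repeat the step from $x+t$.

The resulting chain is nondecreasing in each coordinate. Keep its first point, and then keep each point that is at distance at least $s$ from the last one kept. Increments between kept points lie in $[3s]^d$, and the cubes $x+[s]^d$ at the kept points are disjoint. Put $T=\lfloor M/(6s)\rfloor$. Since $3sT\le M/2$, the required cubes fit until we have $T$ kept points, each satisfying (4) with its own $t$. Since $6s\le R/4$, we also have $Ts\ge M/12\ge R/16$.

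**The probability of a chain.** There are at most $R^d(6s^2)^{dT}$ choices for the kept points and their vectors. Fix one, and reveal the pixels of a uniformly random image in order of decreasing coordinate sum. The equation $A(y+t)=A(y)$ involves only the pixel $y$ and pixels revealed earlier, and its left side does not involve the pixel $y$. By Lemma D.4, at most one value of that pixel satisfies it. All $Ts^d$ equations therefore hold with probability at most $2^{-Ts^d}$.

For $s\ge32$ we have $(6s^2)^d\le2^{ds/2}\le2^{s^d/2}$. The union bound over chains thus gives at most $R^d2^{-Ts^d/2}\le R^d2^{-R/32}$. Summing over the $2^d$ reflections and the at most $R$ values of $j$ completes the proof. □

## E Appendix: The Number of Layers

*Proof of Theorem 6.1.* For $u>v_1$, the rule $v_{m+1}=\min(u,\,v_m+\lfloor v_m/\kappa\rfloor)$ reaches $u$ in $O(\log u)$ layers and satisfies the hypothesis of Theorem 5.1. We call this the *slow architecture* up to $u$.

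**(i)** The slow architecture up to $R$ gives the upper bound. If no metamers differ in two adjacent pixels, then Proposition 2.3 gives $R\le2^{n-1}v_1$.

**(ii)** We combine our results with the arguments by unique overlaps and blocking patterns that are standard in shotgun assembly [13].

For the upper bound, use the slow architecture up to $u=\lceil64d\log R\rceil$, followed by one jump to $R$. By Theorem 5.1(b), the probability that some $u$-window of $f$ has a metamer is at most $R^d(2u)^{d+1}2^{-u/32}=o(1)$. The $(u-1)$-windows at two distinct positions are equal with probability $q^{-(u-1)^d}$, even if they overlap. So all these windows are distinct with probability $1-o(1)$.

Suppose that both good events hold and $g\sim_nf$. Each $u$-window $g_a$ then equals $f_{\beta(a)}$ for a unique position $\beta(a)$. Adjacent $u$-windows share a $(u-1)$-window, so $\beta(a+e)=\beta(a)+e$ for each coordinate vector $e$. Thus $\beta$ is a translation of the cube of positions into itself. It must be the identity, so $g=f$.

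For the lower bound, suppose that $v_{m+1}>2v_m$ at a layer with $q^{(4v_m+2)^d}\le\sqrt R$. The image contains $\Omega(R/\log R)$ disjoint cubes of side $4v_m+2$. Each independently shows the pattern of Proposition 2.3 with probability at least $R^{-1/2}$. So a metamer exists with probability $1-o(1)$, uniformly over such architectures. The patch size can therefore at most double at each layer until it reaches order $(\log R)^{1/d}$. This takes $\frac1d\log\log R-O(1)$ layers.

**(iii)** Let $C_m$ be the number of $\sim_m$-classes. Then $C_1$ is constant and $C_{m+1}\le2^{C_m}$. The entropy requirement gives $C_n\ge2^{(1-\varepsilon)R^d}$, so $n\ge\log^*R-O(1)$.

For the upper bound, let $\eta_m$ be the conditional entropy of a uniform element of $\mathrm{Im}(v_m)$ given its class, divided by $v_m^d$. We need $\eta_n\le\varepsilon\log q$. Cover a patch of side $v_{m+1}$ by $\lceil v_{m+1}/v_m\rceil^d$ windows. Given the class of the patch, the class of each window has at most $v_{m+1}^d$ possible values. Subadditivity of entropy gives

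$$\eta_{m+1}\le\Big(1+\frac{v_m}{v_{m+1}}\Big)^d\Big(\eta_m+\frac{d\log v_{m+1}}{v_m^d}\Big). \tag{5}$$

Fix a large constant $U>\max(v_1,1024)$. Set $u_0=R$ and $u_{i+1}=\lceil(\log u_i)^2\rceil$, and stop at the last term $u_I\ge U$. Then $u_I<2^{\sqrt U}$. By induction, $u_i\le16(\log^{(i)}R)^2$ as long as the iterated logarithm $\log^{(i)}R$ is at least 3. Hence $I\le\log^*R$.

Use the slow architecture up to $u_I$, followed by the sizes $u_{I-1},\dots,u_0$. The depth is at most $\log^*R+O(1)$. By Theorem 5.1(b), the value of $\eta$ at size $u_I$ is at most $(2u_I)^{d+1}2^{-u_I/32}\log q$. At the later layers, $v_{m+1}\ge v_m^2$ when $U$ is large, and $\log v_{m+1}\le\sqrt{v_m}$. The sums of $v_m/v_{m+1}$ and of $\log v_{m+1}/v_m^d$ over these layers are therefore $O(U^{-1/2})$. By (5), a large enough $U$, independent of $R$, gives $\eta_n\le\varepsilon\log q$. □
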